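# Transitivity of set relations with respect to variable domination structures and Corson's property (C)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a domination structure can vary if the lower and the upper set relation induced by it are both preorders. Its values are assumed to be closed convex sets that contain the origin and have nonempty interior. They need not be cones, and no continuity is required. We prove that such a structure is a constant cone in every separable or reflexive Banach space, and more generally in every Asplund generated space with Corson's property (C). In contrast, every Banach space without (C), for instance $\ell_\infty$, carries a cone-valued structure of this kind that is constant on no nonempty open set. Thus (C) is the exact condition among Asplund generated spaces. For structures with nested values, it is the exact condition among all Banach spaces. In $\mathbb R^n$, we also classify the structures whose values are closed convex sets of a fixed smaller dimension.

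*2020 Mathematics Subject Classification.* 90C29, 49J53, 46B26, 54C60.

*Key words and phrases.* Set optimization, variable domination structures, set relations, transitivity, Fréchet normal cone, Asplund space, property (C).

## 1. Introduction

Variable domination structures go back to Yu [15] and describe preferences that depend on the outcome already reached (see [3] and the references therein). Eichfelder and Pilecka [4] combined them with the set approach to set optimization. Köbis, Le, Tammer and Yao [10] extended the resulting set relations to maps $\mathcal K:Y\rightrightarrows Y$ whose values need not be cones, and derived coderivative optimality conditions in Asplund spaces. In their model, the lower relation $\preccurlyeq_l^{\mathcal K}$ compares best cases and the upper relation $\preccurlyeq_u^{\mathcal K}$ compares worst cases.

For a fixed convex cone, both relations are preorders. So is their conjunction, the set less relation (see [8]). For a variable structure, [10, Proposition 3.5] gives one sufficient condition for the transitivity of $\preccurlyeq_l^{\mathcal K}$ and a different one for $\preccurlyeq_u^{\mathcal K}$. Each is satisfied by many nonconstant maps. In this paper, we study the following question.

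> *Can a domination structure really vary if the best-case relation and the worst-case relation are both preorders?*

The closest results known to us treat the two conditions separately. Eichfelder [3, Chapter 1] showed that, for closed convex cones, each condition is also necessary for the transitivity of the corresponding relation between points. She also showed that compatibility of these relations with addition forces $\mathcal K$ to be constant. The conditions were carried over to set relations in [4, Lemma 2.1]. We have not found their joint effect studied in the literature, even in $\mathbb R^n$. The question is easy for cones having a common interior direction. The difficulty is that no such direction is given, not even locally.

The answer depends on the geometry of $Y$. Suppose that all values of $\mathcal K$ are closed, convex and contain the origin, and that both relations are transitive.

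- If the values have nonempty interior and $Y$ is Asplund generated with Corson's property (C), then $\mathcal K$ is a constant cone (Corollary 4.6). This covers all separable and all reflexive spaces.
- In every Banach space without (C), there is a nonconstant example whose values are nested pointed cones with nonempty interior (Theorem 5.3). This covers $\ell_\infty$, $L_\infty[0,1]$ and the Asplund space $C[0,\omega_1]$.
- If $Y=\mathbb R^n$ and all values have dimension $k$, then $Y$ is partitioned into $k$-dimensional affine subspaces, and $\mathcal K$ is a constant cone on each of them (Theorem 4.8).

In particular, in Asplund spaces the first statement characterizes property (C) (Theorem 5.5).

The paper proceeds as follows. Section 2 collects the tools. Section 3 expresses transitivity in terms of $\mathcal K$. Section 4 proves constancy by means of Fréchet normals and Baire category. Section 5 constructs the nonconstant structures and gives the characterization.

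## 2. Preliminaries

All spaces are real, and $Y$ is a Banach space. We write $B_Y(y,r)$ for the open ball, $S_{Y^*}$ for the dual unit sphere and $\mathcal P(Y)$ for the family of nonempty subsets of $Y$. The symbols $\operatorname{cl}$, $\operatorname{int}$ and $\operatorname{bd}$ denote closure, interior and boundary. Cones contain the origin, and $K^+$ is the positive dual cone of $K$.

A set is *solid* if its interior is nonempty. If $A$ is convex and solid, then $\operatorname{int}A$ is dense in $A$ and $\operatorname{int}\operatorname{cl}A=\operatorname{int}A$. A subset of an open set $V$ is *residual* in $V$ if it contains a dense $G_\delta$ subset of $V$. The first uncountable ordinal is denoted by $\omega_1$.

For a subset $S$ of a Banach space $R$ and $\bar u\in S$, the Fréchet normal cone is
$$\hat N(S,\bar u):=\Big\{u^*\in R^*\ \Big|\ \limsup_{u\to\bar u,\ u\in S}\frac{u^*(u-\bar u)}{\|u-\bar u\|}\le0\Big\}.$$
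Asplund spaces enter only through the following result.

**Theorem 2.1** ([11, Corollary 2.21]). *If $S$ is a closed proper subset of an Asplund space, then the points $\bar u\in\operatorname{bd}S$ with $\hat N(S,\bar u)\ne\{0\}$ are dense in $\operatorname{bd}S$.*

Next, we recall two classes of Banach spaces.

**Definition 2.2.**

(i) $Y$ is *Asplund generated* if there are an Asplund space $R$ and a bounded linear operator $T:R\to Y$ with dense range.

(ii) $Y$ has *property (C)* (see [1, 12]) if a family of closed convex subsets of $Y$ has a common point whenever each countable subfamily has one.

**Remark 2.3.** Asplund spaces are Asplund generated. A weakly compactly generated space is Asplund generated by [2]. It is also weakly Lindelöf (see [5]), and therefore has (C). Hence separable spaces and reflexive spaces belong to both classes. The space $\ell_1(\omega_1)$ fails (C), and so do all spaces containing it, such as $\ell_\infty$ and $L_\infty[0,1]$. The space $C[0,\omega_1]$ is Asplund and fails (C) (see [5]).

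A *local $\pi$-base* at a point $p$ of a topological space is a family of nonempty open sets such that each neighborhood of $p$ contains one of them. In Section 5, we use the following two theorems.

**Theorem 2.4.**

(i) (Talagrand [14]) *If the dual unit ball of $Y$, with the weak$^*$ topology, can be mapped continuously onto $[0,1]^{\omega_1}$, then $Y$ contains an isomorphic copy of $\ell_1(\omega_1)$.*

(ii) (Shapirovskii [13]) *If a compact Hausdorff space cannot be mapped continuously onto $[0,1]^{\omega_1}$, then each of its nonempty closed subspaces $H$ has a point with a countable local $\pi$-base in $H$.*

## 3. Set relations and their transitivity

We begin with four relations from [10, Definition 3.2] and add the conjunction of the first two.

**Definition 3.1.** For $\mathcal K:Y\rightrightarrows Y$ and $A,B\in\mathcal P(Y)$, let
$$A\preccurlyeq_l^{\mathcal K}B\iff B\subseteq\bigcup_{a\in A}(a+\mathcal K(a)),\qquad A\preccurlyeq_u^{\mathcal K}B\iff A\subseteq\bigcup_{b\in B}(b-\mathcal K(b)).$$
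The relations $\preccurlyeq_{cl}^{\mathcal K}$ and $\preccurlyeq_{cu}^{\mathcal K}$ are obtained by replacing the unions with intersections. The *variable set less relation* $A\preccurlyeq_s^{\mathcal K}B$ means that $A\preccurlyeq_l^{\mathcal K}B$ and $A\preccurlyeq_u^{\mathcal K}B$.

We will refer to the following properties:
$$\forall y\in Y:\quad 0\in\mathcal K(y);\tag{3.1}$$
$$\forall y\in Y,\ d\in\mathcal K(y):\quad d+\mathcal K(y+d)\subseteq\mathcal K(y)\ \text{ and }\ d+\mathcal K(y-d)\subseteq\mathcal K(y);\tag{3.2}$$
$$\forall y\in Y,\ d\in\mathcal K(y):\quad \mathcal K(y+d)\subseteq\mathcal K(y)\ \text{ and }\ \mathcal K(y-d)\subseteq\mathcal K(y).\tag{3.3}$$
Property (3.1) is equivalent to the reflexivity of $\preccurlyeq_l^{\mathcal K}$, and also to that of $\preccurlyeq_u^{\mathcal K}$. The transitivity conditions in [10] consist of (3.3) together with $\mathcal K(y)+\mathcal K(y)\subseteq\mathcal K(y)$. They imply (3.2), which is the exact condition.

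**Proposition 3.2.** *If $\mathcal K$ satisfies (3.1), then the following statements are equivalent:*

(i) *$\preccurlyeq_s^{\mathcal K}$ is transitive;*

(ii) *$\preccurlyeq_l^{\mathcal K}$ and $\preccurlyeq_u^{\mathcal K}$ are transitive;*

(iii) *$\preccurlyeq_{cl}^{\mathcal K}$ and $\preccurlyeq_{cu}^{\mathcal K}$ are transitive;*

(iv) *$\mathcal K$ satisfies (3.2).*

*Proof.* Property (3.2) says that $z\in y+\mathcal K(y)$ implies $z+\mathcal K(z)\subseteq y+\mathcal K(y)$, and that $z\in y-\mathcal K(y)$ implies $z-\mathcal K(z)\subseteq y-\mathcal K(y)$. Hence (iv) implies (ii) and (iii). Applying (iii) to singletons gives (iv), and (ii) clearly implies (i).

Assume (i), and let $d\in\mathcal K(y)$. For $k\in\mathcal K(y+d)$, we have
$$\{y\}\preccurlyeq_s^{\mathcal K}\{y,y+d\}\preccurlyeq_s^{\mathcal K}\{y,y+d,y+d+k\},$$
so $d+k\in\mathcal K(y)$. For $k\in\mathcal K(y-d)$, the same conclusion follows from
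$$\{y,y-d,y-d-k\}\preccurlyeq_s^{\mathcal K}\{y,y-d\}\preccurlyeq_s^{\mathcal K}\{y\}.\qquad\square$$

**Remark 3.3.** Let $Z\subseteq Y$ be a closed subspace and $y_0\in Y$. If $\mathcal K$ satisfies (3.1) and (3.2), then so does the map $z\mapsto\mathcal K(y_0+z)\cap Z$ on $Z$.

The next examples explain the assumptions of Section 4.

**Example 3.4.**

(i) *One relation is not enough.* On $\mathbb R^2$, let $\mathcal K(y):=\{d\mid d_2\ge e^{y_2}|d_1|\}$. These are closed convex solid cones, and $\mathcal K(y+d)\subseteq\mathcal K(y)$ for $d\in\mathcal K(y)$. Hence $\preccurlyeq_l^{\mathcal K}$ is a preorder.

(ii) *Convexity is needed.* On $\mathbb R$, let $\mathcal K(y):=\{0\}\cup[2|y|+1,\infty)$. The values are closed, solid and stable under addition. Since $|y\pm d|\ge|y|$ for $d\in\mathcal K(y)$, properties (3.1)–(3.3) hold.

(iii) *Without closedness, the boundaries may vary.* Let $\mathcal K(0):=\mathbb R^2_+$ and $\mathcal K(y):=\{0\}\cup\operatorname{int}\mathbb R^2_+$ for $y\ne0$. Then (3.1) and (3.2) hold.

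## 4. Domination structures in Asplund generated spaces

### 4.1. Auxiliary results

In this subsection, $R$ is an Asplund space and $T:R\to Y$ is a linear operator with dense range and $\|T\|\le1$. For $n\ge1$, we put
$$\mathcal B_n:=\{B_Y(Tu,1/n)\mid u\in R,\ \|u\|\le n\}.$$
Each nonempty open subset of $Y$ contains a member of some $\mathcal B_n$.

**Definition 4.1.** A point $w\in Y$ is an *$n$-vertex* of $G\subseteq Y$ if there is $B\in\mathcal B_n$ such that $w+tB\subseteq G$ whenever $0<|t|\le1$.

The ball $B$ may depend on $w$. Both signs of $t$ are required, and this is where the two set relations act together.

**Lemma 4.2.** *Let $G\subseteq Y$, let $n\ge1$, and let $V$ be an open ball that meets $\operatorname{int}G$. If every point of $V\cap\operatorname{bd}(\operatorname{cl}G)$ is a limit of $n$-vertices of $G$, then $V\subseteq\operatorname{cl}G$.*

*Proof.* Suppose that $y_0\in V\setminus\operatorname{cl}G$, and define
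$$S:=\{u\in R\mid y_0+Tu\in\operatorname{cl}G\},\qquad V':=\{u\in R\mid y_0+Tu\in V\}.$$
The set $S$ is closed. The open convex set $V'$ contains $0\notin S$, and it meets $S$ because $T$ has dense range. Hence $V'$ meets $\operatorname{bd}S$. By Theorem 2.1, there are $\bar u\in V'\cap\operatorname{bd}S$ and $u^*\in\hat N(S,\bar u)$ with $\|u^*\|=1$. The point $\bar y:=y_0+T\bar u$ belongs to $V\cap\operatorname{bd}(\operatorname{cl}G)$.

Fix $v\in R$ with $\|v\|\le1/(2n)$ and $u^*(v)\ge1/(4n)$. Given $t\in(0,1]$, choose an $n$-vertex $w$ with $\|\bar y-w\|<t/(2n)$. Let $B=B_Y(Tu,1/n)$ be an associated ball, where $\|u\|\le n$. Replacing $u$ by $-u$ if necessary, we may assume $u^*(u)\ge0$. For $h_t:=t(u+v)$, we obtain
$$\bar y+Th_t=w+t\Big(Tu+Tv+\frac{\bar y-w}{t}\Big)\in w+tB\subseteq G.$$
Thus $\bar u+h_t\in S$, $\|h_t\|\le(n+1)t$ and $u^*(h_t)\ge t/(4n)$. Letting $t\downarrow0$ contradicts $u^*\in\hat N(S,\bar u)$. $\square$

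For the next two lemmas, let $\mathcal K$ satisfy (3.1) and (3.2), and let $O\subseteq Y$ be an open set on which the values of $\mathcal K$ are convex and solid. Note that $t\mathcal K(y)\subseteq\mathcal K(y)$ for $y\in O$ and $t\in[0,1]$. For $f\in Y^*$ and $0<c\le\infty$, we define
$$\sigma_f(y):=\sup_{d\in\mathcal K(y)}f(d)\in[0,\infty],\qquad L_f(c):=\{y\in Y\mid\sigma_f(y)<c\}.$$
Property (3.2) gives the basic inequality
$$\forall y\in Y,\ d\in\mathcal K(y):\quad\sigma_f(y\pm d)\le\sigma_f(y)-f(d).\tag{4.1}$$

**Lemma 4.3.** *Every open subset of $O$ that meets $L_f(c)$ also meets $\operatorname{int}L_f(c)$.*

*Proof.* Let $y\in O\cap L_f(c)$, and let $B\subseteq\mathcal K(y)$ be an open ball. By (4.1), the open set $y+tB$ lies in $L_f(c)$ for all small $t>0$. These sets converge to $y$ as $t\downarrow0$. $\square$

The following lemma is the reason why we do not need to assume that the values are cones.

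**Lemma 4.4.** *Let $V\subseteq O$ be nonempty and open. If $L_f(\infty)$ is dense in $V$, then $\sigma_f=0$ on a residual subset of $V$.*

*Proof.* It suffices to show that the zeros of $\sigma_f$ are dense in $V$. Indeed, Lemma 4.3 then shows that each $\operatorname{int}L_f(1/j)$ is dense in $V$, and $\sigma_f$ vanishes on the intersection of these sets.

Suppose that the zeros are not dense. By Lemma 4.3, there is a nonempty open set $V_0\subseteq V$ on which $0<\sigma_f<\infty$. For $y\in V_0$, the set $\mathcal K(y)\cap\{f>0\}$ is solid. By Baire's theorem, there are $n$ and an open ball $V_1\subseteq V_0$ such that
$$A:=\{y\in V_1\mid\mathcal K(y)\cap\{f>0\}\text{ contains a member of }\mathcal B_n\}$$
is dense in $V_1$.

Let $c_0:=\inf_{V_1}\sigma_f$ and $c>c_0$. By (4.1), every point of $A\cap L_f(c)$ is an $n$-vertex of $L_f(c)$. By Lemma 4.3, these points are dense in $V_1\cap\operatorname{cl}L_f(c)$, and $V_1$ meets $\operatorname{int}L_f(c)$. Lemma 4.2 shows that $L_f(c)$ is dense in $V_1$. By Lemma 4.3, so is its interior.

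Baire's theorem now provides $y\in V_1\cap\bigcap_jL_f(c_0+1/j)$, so that $\sigma_f(y)=c_0$. Since $y\in V_0$, there is $d\in\mathcal K(y)$ with $f(d)>0$. For small $t>0$, we have $y+td\in V_1$ and, by (4.1), $\sigma_f(y+td)<c_0$. This is a contradiction. $\square$

### 4.2. Constancy of the domination structure

We can now prove the first main result. We state it locally, since this form is needed for Theorem 4.8.

**Theorem 4.5.** *Let $Y$ be an Asplund generated Banach space with property (C). Let $\mathcal K:Y\rightrightarrows Y$ satisfy (3.1), and let $\preccurlyeq_s^{\mathcal K}$ be transitive. Suppose that $\mathcal K(y)$ is convex and solid for all $y$ in a nonempty connected open set $O$. Then there is a closed convex cone $K$ such that*
$$\forall y\in O:\quad\operatorname{cl}\mathcal K(y)=K.$$

*Proof.* Property (3.2) holds by Proposition 3.2. Let $\Omega$ be the open set of all points of $O$ near which $\operatorname{cl}\mathcal K$ is equal to a fixed cone. Since $O$ is connected, it suffices to show that $E:=O\setminus\Omega$ is empty.

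Suppose that $E\ne\emptyset$. As a relatively closed subset of $O$, it is a Baire space. It is covered by the sets
$$A_n:=\{y\in E\mid\mathcal K(y)\text{ contains a member of }\mathcal B_n\}.$$
Hence there are $n$ and an open ball $U\subseteq O$ with
$$\emptyset\ne E\cap U\subseteq\operatorname{cl}A_n.\tag{4.2}$$
We will show that $U\subseteq\Omega$, which contradicts (4.2). Put
$$\mathcal F:=\{f\in S_{Y^*}\mid\sigma_f(y)<\infty\text{ for some }y\in U\}.$$

*Step 1: For each $f\in\mathcal F$, the function $\sigma_f$ vanishes on a residual subset of $U$.*

Let $G:=L_f(\infty)$. By (4.1), $y\pm\mathcal K(y)\subseteq G$ for all $y\in G$. In particular, every point of $A_n\cap G$ is an $n$-vertex of $G$. Let $\bar y\in U\cap\operatorname{bd}(\operatorname{cl}G)$, and let $V\subseteq U$ be an open ball centered at $\bar y$. We claim that
$$V\cap E\cap\operatorname{int}G\ne\emptyset.\tag{4.3}$$

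Assume instead that $V\cap\operatorname{int}G\subseteq\Omega$. By Lemma 4.3, there is $w_0\in V\cap\operatorname{int}G$. Then $K_0:=\operatorname{cl}\mathcal K(w_0)$ is a solid convex cone, and
$$W:=\{w\in V\cap\Omega\mid\operatorname{cl}\mathcal K(w)=K_0\}$$
is a nonempty open subset of $G$. For $w\in W$, the sets $w\pm\operatorname{int}K_0$ are also open subsets of $G$. Consequently, if $z\in V\cap(w\pm\operatorname{int}K_0)$, then the segment $[w,z]$ lies in $V\cap\operatorname{int}G\subseteq\Omega$. The map $\operatorname{cl}\mathcal K$ is constant on this segment, so
$$\forall w\in W:\quad V\cap(w\pm\operatorname{int}K_0)\subseteq W.\tag{4.4}$$

Let $z\in V\cap\operatorname{cl}W$. Choose $d\in\operatorname{int}K_0$ with $z+d\in V$, and then $w\in W$ so close to $z$ that $z+d\in w+\operatorname{int}K_0$. Two applications of (4.4) give $z+d\in W$ and then $z\in W$. Thus $W$ is open and closed in $V$, so $V=W\subseteq G$. This contradicts $\bar y\in\operatorname{bd}(\operatorname{cl}G)$ and proves (4.3).

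By (4.2) and (4.3), $V$ contains a point of $A_n\cap G$. Since $V$ can be arbitrarily small, $\bar y$ is a limit of $n$-vertices of $G$. Moreover, $U$ meets $\operatorname{int}G$ by Lemma 4.3. Lemma 4.2 shows that $G$ is dense in $U$, and Lemma 4.4 completes this step.

*Step 2: The values over $U$ contain a common solid cone.*

Consider the closed half-spaces $H_f:=\{z\in Y\mid f(z)\le-1\}$ for $f\in\mathcal F$. Given countably many $f_j\in\mathcal F$, Step 1 yields $w\in U$ with $\sigma_{f_j}(w)=0$ for all $j$. If $B_Y(a,r)\subseteq\mathcal K(w)$, then $f_j(a)+r\le0$, so $a/r\in\bigcap_jH_{f_j}$.

By property (C), there is a point $e$ lying in every $H_f$. The closed convex cone
$$K:=\{z\in Y\mid\forall f\in\mathcal F:\ f(z)\le0\}$$
therefore contains $B_Y(e,1)$. (If $\mathcal F$ is empty, then $K=Y$.) For $y\in U$, the separation theorem gives
$$\operatorname{cl}\mathcal K(y)=\{z\in Y\mid\forall f\in\mathcal F:\ f(z)\le\sigma_f(y)\}\supseteq K.\tag{4.5}$$
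Hence $\operatorname{int}K\subseteq\mathcal K(y)$ for all $y\in U$.

*Step 3: $\operatorname{cl}\mathcal K=K$ on $U$.*

Let $y\in U$, $f\in\mathcal F$ and $\delta>0$. By Step 1, the nonempty open set $U\cap B_Y(y,\delta)\cap(y+\operatorname{int}K)$ contains a point $z$ with $\sigma_f(z)=0$. By Step 2, $d:=z-y\in\mathcal K(z)$. Thus (4.1) gives
$$\sigma_f(y)=\sigma_f(z-d)\le-f(d)<\delta.$$
It follows that $\sigma_f(y)=0$, and (4.5) yields $\operatorname{cl}\mathcal K(y)=K$. Hence $U\subseteq\Omega$, as required. $\square$

The boundary effect in Example 3.4(iii) disappears for closed values, and also under the conditions used in [10].

**Corollary 4.6.** *Let $Y$ be Asplund generated with property (C), for instance separable or reflexive. Let $\mathcal K$ have convex solid values and satisfy (3.1), and let $\preccurlyeq_s^{\mathcal K}$ be transitive. If the values are closed, or if (3.3) holds, then $\mathcal K$ is a constant convex cone.*

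*Proof.* Apply Theorem 4.5 with $O=Y$. This settles the case of closed values.

Assume (3.3). Every value contains $\operatorname{int}K$, so for $d\in\operatorname{int}K$,
$$\mathcal K(y+d)\subseteq\mathcal K(y)=\mathcal K((y+d)-d)\subseteq\mathcal K(y+d).$$
Since $\operatorname{int}K-\operatorname{int}K=Y$, the map $\mathcal K$ is constant. Its value is convex, contains $0$ and is stable under addition by (3.2). Hence it is a cone. $\square$

We note what this means for the optimality conditions in [10].

**Remark 4.7.** For an objective map $F$ with nonempty values, these conditions involve the normal coderivatives of
$$\hat{\mathcal Q}(x)=\bigcap_{y\in F(x)}\mathcal K(y)\qquad\text{and}\qquad\hat G(y)=y-\mathcal K(y).$$
In the situation of Corollary 4.6 with closed values, we have $\hat{\mathcal Q}\equiv K$ and $\hat G(y)=y-K$. Both graphs are convex. Hence $D^*\hat{\mathcal Q}(\bar x,0)(y^*)=\{0\}$ for $y^*\in K^+$, while $D^*\hat G(\bar y,\bar y)(y^*)$ equals $\{y^*\}$ for $y^*\in-K^+$ and is empty otherwise. The conclusions of [10, Theorems 5.7 and 5.13] then reduce to $0\in D^*F(\bar x,\bar y)(y^*)$, with a nonzero multiplier in $K^+$ and $-K^+$, respectively. Those theorems do not assume that both relations are transitive, so they also apply to nonconstant structures.

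Next, we drop solidity in finite dimensions. The dimension of a value means the dimension of its linear span.

**Theorem 4.8.** *Let $\mathcal K:\mathbb R^n\rightrightarrows\mathbb R^n$ satisfy (3.1) and have closed convex values, all of dimension $k$. Then $\preccurlyeq_s^{\mathcal K}$ is transitive if and only if, for every $y$, the set $\mathcal K(y)$ is a cone and $\mathcal K$ is constant on $y+\operatorname{span}\mathcal K(y)$. In this case, these affine subspaces partition $\mathbb R^n$.*

*Proof.* The stated condition implies (3.2) and the partition property.

Conversely, assume (3.2) and $k\ge1$, the case $k=0$ being trivial. Fix $y_0$, and put
$$Z:=\operatorname{span}\mathcal K(y_0),\qquad G:=\{z\in Z\mid\operatorname{span}\mathcal K(y_0+z)=Z\}.$$
If $z\in G$ and $d\in\mathcal K(y_0+z)$, then $\mathcal K(y_0+z\pm d)\subseteq\mathcal K(y_0+z)-d\subseteq Z$. Since all values have dimension $k$, it follows that $z\pm d\in G$.

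From now on, interiors are taken in $Z$. By Remark 3.3 and Theorem 4.5, $\mathcal K(y_0+\cdot)$ is a constant cone on every nonempty connected open subset of $G$. Since $0\in G$, this applies to $O_0:=\operatorname{int}\mathcal K(y_0)$. Let $K$ be the corresponding cone.

The open convex set $O_1:=O_0+\operatorname{int}K$ lies in $G$ and meets $O_0$, so the value on $O_1$ is again $K$. Therefore $Z=O_1-\operatorname{int}K\subseteq G$, and $\mathcal K(y_0+\cdot)$ is a constant cone on $Z$. $\square$

**Example 4.9.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The lines $\{((1+it)p,t)\mid t\in\mathbb R\}$, $p\in\mathbb C$, form the classical partition into skew lines (see [7]). By Theorem 4.8, the continuous nonconstant field of rays
$$\mathcal K(z,t):=\mathbb R_+\cdot\Big(\frac{iz}{1+it},\,1\Big)$$
induces a transitive set less relation. Thus solidity cannot be omitted in Corollary 4.6.

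## 5. Domination structures in spaces without property (C)

We now show that property (C) is necessary. The construction needs a long sequence of functionals, which we obtain in two stages. The first lemma is essentially due to Pol [12]. We include a proof for completeness.

**Lemma 5.1.** *If $Y$ fails (C), then there are $\varepsilon>0$, a bounded family $(a_\alpha)_{\alpha<\omega_1}$ in $Y$ and a family $(g_\alpha)_{\alpha<\omega_1}$ in $S_{Y^*}$ such that*
$$g_\beta(a_\alpha)\ge\varepsilon\quad(\beta\le\alpha),\qquad g_\beta(a_\alpha)=0\quad(\beta>\alpha).$$

*Proof.* Call a family $\mathcal M$ of nonempty closed convex sets *free* if it is stable under countable intersections and has empty intersection. Since (C) fails, a free family $\mathcal M_0$ exists. Put $\rho_{\mathcal M}(y):=\sup_{M\in\mathcal M}\operatorname{dist}(y,M)$.

We claim that $\inf_Y\rho_{\mathcal M}>0$ for some free family. Otherwise, we can successively choose $z_j$ with $\rho_{\mathcal M_j}(z_j)<2^{-j}$ and form the free family
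$$\mathcal M_{j+1}:=\{M\cap\operatorname{cl}B_Y(z_j,2^{-j})\mid M\in\mathcal M_j\}.$$
Then $\|z_{j+1}-z_j\|\le2^{-j}+2^{-j-1}$ and $\rho_{\mathcal M_0}(z_j)<2^{-j}$. Hence $(z_j)$ converges to a point of $\bigcap\mathcal M_0$, which is impossible.

Fix a free family $\mathcal M$ and $0<\varepsilon<\inf_Y\rho_{\mathcal M}$. Let $Z$ be a separable subspace. For each point of a countable dense subset of $Z$, choose a member of $\mathcal M$ at distance greater than $\varepsilon$ from it. The intersection of these members is a set $M\in\mathcal M$ with $\operatorname{dist}(Z,M)\ge\varepsilon$. Separating $M$ from $Z+B_Y(0,\varepsilon)$ gives $g\in S_{Y^*}$ with $g=0$ on $Z$ and $g\ge\varepsilon$ on $M$.

At stage $\alpha<\omega_1$, apply this to $Z=\operatorname{span}\{a_\beta\mid\beta<\alpha\}$ to obtain $M_\alpha$ and $g_\alpha$, and choose $a_\alpha\in\bigcap_{\beta\le\alpha}M_\beta$. Finally, pass to an uncountable set of indices on which $\|a_\alpha\|$ is bounded, and reindex. $\square$

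The functionals must eventually vanish at every point of $Y$, and not only at the points $a_\alpha$. The next lemma achieves this. It is a linear version of the theorem of Juhász and Szentmiklóssy [9] on convergent free sequences, and the dichotomy in its proof is modeled on theirs. Głodkowski and Koszmider [6, Lemmas 23 and 24] used that theorem to obtain nonzero functionals with property (5.2) below. We also need the vectors in (5.1).

**Lemma 5.2.** *If $Y$ fails (C), then there are $\eta>0$ and families $(x_\alpha)_{\alpha<\omega_1}$, $(f_\alpha)_{\alpha<\omega_1}$ in the closed unit balls of $Y$ and $Y^*$ such that*
$$\forall\beta\le\alpha<\omega_1:\quad f_\beta(x_\alpha)\ge3\eta,\tag{5.1}$$
$$\forall y\in Y\ \exists\alpha<\omega_1\ \forall\beta\ge\alpha:\quad f_\beta(y)=0.\tag{5.2}$$

*Proof.* By rescaling, it suffices to find bounded families satisfying (5.2) and (5.1) with some positive lower bound.

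*Case 1: $Y$ contains $\ell_1(\omega_1)$.* Let $(x_\alpha)$ be equivalent to the unit vector basis of $\ell_1(\omega_1)$. Let $\mu$ be the uniform product probability on $\{-1,1\}^{\omega_1}$, with coordinate functions $r_\alpha$. Since $L_\infty(\mu)$ is an injective Banach space, the assignment $x_\alpha\mapsto r_\alpha$ extends to a bounded linear operator $J:Y\to L_\infty(\mu)$. For $\beta<\omega_1$ and finite $I\subseteq\omega_1$, define
$$f_{\beta,I}(y):=\int Jy\cdot\Big(\prod_{\gamma\in I,\ \gamma\ge\beta}(1+r_\gamma)-1\Big)\,d\mu.$$
Then $\|f_{\beta,I}\|\le2\|J\|$, and $f_{\beta,I}(x_\alpha)=1$ whenever $\beta\le\alpha\in I$.

For a fixed $y$, the function $Jy$ depends on countably many coordinates, all smaller than some $\alpha_y<\omega_1$. By independence, $f_{\beta,I}(y)=0$ for all $\beta\ge\alpha_y$ and all $I$. It remains to let $f_\beta$ be a weak$^*$ cluster point of the net $(f_{\beta,I})_I$, where the sets $I$ are directed by inclusion.

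*Case 2: $Y$ does not contain $\ell_1(\omega_1)$.* Take $\varepsilon$, $(a_\alpha)$ and $(g_\alpha)$ from Lemma 5.1. We work in the dual unit ball with the weak$^*$ topology. The compact sets $H_\alpha:=\operatorname{cl}\{g_\beta\mid\beta\ge\alpha\}$ decrease to a nonempty compact set $H$. Every element of $H$ vanishes at all points $a_\alpha$.

By Theorem 2.4, some $p\in H$ has a countable local $\pi$-base $(P_j)_{j\in\mathbb N}$ in $H$. Choose open subsets $N_j$ of the dual ball with
$$N_j\cap H\ne\emptyset,\qquad H\cap\operatorname{cl}N_j\subseteq P_j.$$
The sets $I(N):=\{j\mid P_j\subseteq N\}$, where $N$ ranges over the open neighborhoods of $p$, form a filter base on $\mathbb N$. Extend it to an ultrafilter $\mathcal U$. Since $N_j$ meets $H$, we can choose $\gamma(\alpha,j)\ge\alpha$ with $g_{\gamma(\alpha,j)}\in N_j$. Put
$$h_\alpha:=w^*\text{-}\lim_{j\to\mathcal U}g_{\gamma(\alpha,j)},\qquad f_\alpha:=h_\alpha-p.$$

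Let $N$ be an open neighborhood of $p$. For $j\in I(N)$, the compact set $(\operatorname{cl}N_j)\setminus N$ is disjoint from $H$, and hence from some $H_{\alpha_j}$. For $\alpha\ge\sup_{j\in I(N)}\alpha_j$, we get $g_{\gamma(\alpha,j)}\in N$ for all $j\in I(N)$, and therefore $h_\alpha\in\operatorname{cl}N$.

It follows that, for each $y\in Y$ and $m\ge1$, we have $|f_\alpha(y)|\le1/m$ for all sufficiently large $\alpha<\omega_1$. Countable subsets of $\omega_1$ are bounded, so (5.2) holds.

Finally, let
$$\delta(\alpha):=\sup\{\gamma(\beta,j)\mid\beta\le\alpha,\ j\in\mathbb N\}<\omega_1,\qquad x_\alpha:=a_{\delta(\alpha)}.$$
For $\beta\le\alpha$, we have $h_\beta(x_\alpha)\ge\varepsilon$ and $p(x_\alpha)=0$. Hence $f_\beta(x_\alpha)\ge\varepsilon$. $\square$

This leads to the second main result.

**Theorem 5.3.** *Let $Y$ be a Banach space without property (C). Then there is a map $\mathcal K:Y\rightrightarrows Y$ with the following properties:*

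(i) *its values are closed, convex, pointed cones, totally ordered by inclusion;*

(ii) *there is $\eta>0$ such that each value contains a ball of radius $\eta$ with center of norm at most $1$;*

(iii) *it satisfies (3.1)–(3.3), so that $\preccurlyeq_l^{\mathcal K}$, $\preccurlyeq_u^{\mathcal K}$ and $\preccurlyeq_s^{\mathcal K}$ are preorders;*

(iv) *it is constant on no nonempty open set.*

*Proof.* With the data of Lemma 5.2, define
$$K_\alpha:=\{d\in Y\mid\forall\beta\le\alpha:\ f_\beta(d)\ge\eta\|d\|\},$$
$$s(y):=\min\{\alpha<\omega_1\mid\forall\beta\ge\alpha:\ f_\beta(y)=0\},\qquad\mathcal K(y):=K_{s(y)}.$$
The sets $K_\alpha$ form a decreasing family of closed, convex, pointed cones, which gives (i).

Note that $\eta\le1/3$. If $d\in B_Y(x_\alpha,\eta)$ and $\beta\le\alpha$, then $f_\beta(d)\ge2\eta\ge\eta\|d\|$. This gives (ii).

Let $y\in Y$, $\alpha:=s(y)$ and $d\in\mathcal K(y)\setminus\{0\}$. Then $f_\alpha(y\pm d)=\pm f_\alpha(d)\ne0$, so $s(y\pm d)>\alpha$. Hence (3.3) holds. Since the values are convex cones, (iii) follows.

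Moreover, $\alpha':=s(y+d)>\alpha$ satisfies $f_{\alpha'}(y)=f_{\alpha'}(y+d)=0$. Thus $f_{\alpha'}(d)=0$, and so $d\notin\mathcal K(y+d)$. As $d\in\mathcal K(y)$ can be arbitrarily small, this proves (iv). $\square$

**Example 5.4.**

(i) In the Asplund space $C[0,\omega_1]$, the construction is explicit. Take $x_\alpha:=\mathbf 1_{[0,\alpha]}$, $f_\alpha(y):=\frac12(y(\alpha)-y(\omega_1))$ and $\eta:=1/6$.

(ii) Completeness is needed in Theorem 4.5. In the separable normed space $c_{00}$ with the supremum norm, the same construction works with $\mathbb N$ in place of $\omega_1$. Take $x_j:=\mathbf 1_{\{0,\dots,j\}}$, $f_j(y):=y_j$ and $\eta:=1/3$.

We finish by combining the two directions.

**Theorem 5.5.** *For a Banach space $Y$, consider the following statements:*

(a) *every $\mathcal K:Y\rightrightarrows Y$ with closed, convex, solid values for which $\preccurlyeq_l^{\mathcal K}$ and $\preccurlyeq_u^{\mathcal K}$ are preorders is a constant cone;*

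(b) *every such $\mathcal K$ whose values are totally ordered by inclusion is a constant cone;*

(c) *$Y$ has property (C).*

*Then* (a) $\Rightarrow$ (b) $\Leftrightarrow$ (c). *If $Y$ is Asplund generated, then all three statements are equivalent.*

*Proof.* The implication (a) $\Rightarrow$ (b) is trivial, and (b) $\Rightarrow$ (c) follows from Theorem 5.3. For Asplund generated spaces, (c) $\Rightarrow$ (a) follows from Corollary 4.6.

Assume (c), and let $\mathcal K$ be as in (b). We first find a countable set $D$ that meets the interior of every value.

Suppose that there is a sequence $(y_j)$ such that no value is contained in all the sets $\mathcal K(y_j)$. Since the values are nested, each value contains some $\mathcal K(y_j)$. We then let $D$ consist of one interior point of each $\mathcal K(y_j)$.

Otherwise, the intersection of any countably many values contains a value. Since all values are solid, there is then a single $r>0$ such that each value contains a ball of radius $r$. The sets
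$$M(y):=\{a\in Y\mid B_Y(a,r)\subseteq\mathcal K(y)\}$$
are closed and convex, and any countably many of them intersect. By (C), they have a common point $a$, and we take $D:=\{a\}$.

Now let $y,z\in Y$ and $d\in\mathcal K(y)$. Let $Z$ be the closed linear span of $D\cup\{y,z,d\}$, which is separable. The map $\mathcal K(\cdot)\cap Z$ has closed convex values that are solid in $Z$. By Remark 3.3 and Corollary 4.6, it is a constant cone on $Z$. Hence $td\in\mathcal K(z)$ for all $t\ge0$. Since $y$, $z$ and $d$ were arbitrary, $\mathcal K$ is a constant cone. $\square$

## 6. Conclusions

For closed, convex, solid values in a separable or reflexive Banach space, a nonconstant domination structure cannot make both the best-case relation and the worst-case relation a preorder. Equivalently, its set less relation is not a preorder. Among Asplund generated spaces, this obstruction occurs exactly in those with Corson's property (C). It disappears in $\ell_\infty$ and $L_\infty[0,1]$, and in $\mathbb R^3$ it can be avoided by using rays instead of solid values.

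One case is not settled here. We do not know whether (c) implies (a) in Theorem 5.5 for spaces that are not Asplund generated. By the same theorem, the values of a counterexample could not be nested.

## References

[1] H. H. Corson, *The weak topology of a Banach space*, Trans. Amer. Math. Soc. **101** (1961), 1–15.

[2] W. J. Davis, T. Figiel, W. B. Johnson and A. Pełczyński, *Factoring weakly compact operators*, J. Funct. Anal. **17** (1974), 311–327.

[3] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, Heidelberg, 2014.

[4] G. Eichfelder and M. Pilecka, *Set approach for set optimization with variable ordering structures part I: set relations and relationship to vector approach*, J. Optim. Theory Appl. **171** (2016), 931–946.

[5] M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, New York, 2011.

[6] D. Głodkowski and P. Koszmider, *On coverings of Banach spaces and their subsets by hyperplanes*, arXiv:2103.05097.

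[7] M. Harrison, *Fibrations of $\mathbb R^3$ by oriented lines*, arXiv:1911.06804.

[8] J. Jahn and T. X. D. Ha, *New order relations in set optimization*, J. Optim. Theory Appl. **148** (2011), 209–236.

[9] I. Juhász and Z. Szentmiklóssy, *Convergent free sequences in compact spaces*, Proc. Amer. Math. Soc. **116** (1992), 1153–1160.

[10] E. Köbis, Th. T. Le, Chr. Tammer and J.-C. Yao, *Necessary conditions for solutions of set optimization problems with respect to variable domination structures*, Pure Appl. Funct. Anal. **4** (2019), 317–343.

[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation. Vol. I: Basic Theory*, Springer, Berlin, 2006.

[12] R. Pol, *On a question of H. H. Corson and some related problems*, Fund. Math. **109** (1980), 143–154.

[13] B. È. Shapirovskii, *Maps onto Tikhonov cubes*, Russian Math. Surveys **35** (1980), no. 3, 145–156.

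[14] M. Talagrand, *Sur les espaces de Banach contenant $\ell^1(\tau)$*, Israel J. Math. **40** (1981), 324–330.

[15] P. L. Yu, *Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives*, J. Optim. Theory Appl. **14** (1974), 319–377.
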